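# A Short Proof of a Corrected Limit Theorem for High-Dimensional Treatment Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeng, Lu and Peng (2018) stated that a de-sparsified Lasso estimator of treatment–covariate interactions is asymptotically normal even when the baseline function is misspecified. Their setting is a randomized study with bounded covariates, bounded second moments, sparse interactions, and a precision matrix with boundedly many bounded entries in each row. We give a short proof in this setting. One deterministic lemma controls both the Lasso and the nodewise estimator of the precision matrix, and the only substantial result quoted is the Lindeberg–Feller theorem.

Read literally, the original statement is false. It needs three provisos that its proof uses: sufficiently large tuning constants, a baseline fit whose error is nearly orthogonal to the interaction design, and Lindeberg's condition. We prove the theorem under these provisos and show by counterexample that none can be deleted. We verify the second for uniformly consistent independent, cross-fitted and constant baseline fits, and for the joint Lasso fit when the best linear baseline is sparse.

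**MSC 2020 subject classifications:** Primary 62J07, 62E20; secondary 62P10.

**Keywords and phrases:** A-learning, De-sparsified Lasso, Model Misspecification, Nodewise Regression.

## 1. Introduction

A personalized treatment rule depends on a patient's covariates only through their interactions with treatment. A-learning [15] models these interactions directly, and centering the treatment indicator protects their estimation against a wrong baseline model [13, 17]. When the covariates outnumber the patients, confidence intervals can be obtained by de-sparsifying the Lasso [22, 19, 8], a device extended to misspecified linear models in [2].

Jeng, Lu and Peng [9] combined these ideas. Let $X_i\in\mathbb R^p$ be the covariates of patient $i$, let $\tilde X_i=(1,X_i^T)^T$, and let $A_i\in\{0,1\}$ be a randomized treatment. The outcome follows

$$Y_i=\mu(X_i)+A_i\beta_0^T\tilde X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

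with $\mu$ unknown. Their main result, Theorem 2.4, asserts that finitely many contrasts of a de-sparsified estimator $\hat b$ of $\beta_0$ are jointly asymptotically normal under Conditions 1–7 below.

That assertion cannot be proved exactly as printed, because it has counterexamples (Proposition 2.6). Two omissions are routine: the tuning constants must be large enough, and Lindeberg's condition must hold when the law varies with $n$. The third is substantive. Uniform convergence of a baseline fitted on the same sample does not make its effect negligible. We make these three requirements explicit and prove the resulting theorem for the same estimator, sparsity range, contrasts and limiting covariance. Both baseline estimators proposed in [9] are covered.

The proof in [9] imports most of its work from [1, 2, 19]. Written out, it needs Nemirovski's moment inequality, a compatibility condition for the sample Gram matrix, an oracle inequality, consistency of the nodewise coefficients and residual variances, and an approximate-inverse bound for the estimated precision matrix. Recent proofs for related estimators [16, 20] also go through restricted eigenvalues or separately established Lasso rates. Our proof replaces this chain by two lemmas, each proved in a few lines. There are three savings.

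1. The Lasso error is bounded in terms of itself, so no compatibility constant or prediction bound is needed.
2. A nodewise regression solves the same kind of equation as the main Lasso, with the same Gram matrix. It can be compared directly with a multiple of a row of the precision matrix. Population nodewise regressions and their residual variances never enter.
3. We expand $\hat b$ around the true precision matrix. The leading term is then already a sum of independent vectors, and no approximate-inverse bound for the estimated matrix is needed.

The ingredients have precedents. Multiplying the Lasso optimality conditions by the true precision matrix appears in [18, Lemma 2.5.1]. Combining a sup-norm bound with the cone inequality appears in [12], and in related forms in [21, 3]. A full-dimensional Lasso problem for precision columns is studied in [11], and nodewise regression is written in a similar form in [7, 20]. Our maximal inequality uses truncation, as in [6], with an exponential bound in the style of [4]. Overfitting bias and its removal by cross-fitting are explained in [5], and the conditioning argument that we use for cross-fitted baselines also appears in [16]. Our contribution is the short complete proof assembled from these ideas, together with the correction of the statement.

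## 2. Method and Theory

### 2.1. The model and the estimator

For each $n$, the triples $(X_i,A_i,\epsilon_i)$ are independent and identically distributed, with $P(A_i=1\mid X_i)=\pi\in(0,1)$ known. The model may depend on $n$, and $p\to\infty$; this includes the regime $p>n$ of [9]. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Put

$$Z_i=(A_i-\pi)\tilde X_i,\qquad \Sigma=E(Z_iZ_i^T),\qquad \Theta=\Sigma^{-1},\qquad \hat\Sigma=\mathbf Z^T\mathbf Z/n,\qquad r=\sqrt{\log(p)/n},$$

where $\mathbf Z$ has rows $Z_i^T$. We write $\Theta_j$ for the $j$th row of $\Theta$, viewed as a column, and $e_j$ for the $j$th unit vector. The index $j$ always runs over all $p+1$ coordinates.

Let $\mu_\pi(X_i)=\mu(X_i)+\pi\beta_0^T\tilde X_i$. An estimator $\hat\mu_\pi$ of this function has a deterministic target $\mu_\pi^*$, possibly different from $\mu_\pi$. With

$$\xi_i=\epsilon_i+\mu_\pi(X_i)-\mu^*_\pi(X_i),\qquad d_i=\hat\mu_\pi(X_i)-\mu^*_\pi(X_i),$$

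model (1) says that $y=Y-\hat\mu_\pi(\mathbf X)$ satisfies $y=\mathbf Z\beta_0+\xi-d$. The estimator of [9] is

$$\hat\beta\in\operatorname*{argmin}_\beta\left\{\|y-\mathbf Z\beta\|_2^2/n+2\lambda\|\beta\|_1\right\},\qquad \hat b=\hat\beta+\hat\Theta\,\mathbf Z^T(y-\mathbf Z\hat\beta)/n.\tag{2}$$

The matrix $\hat\Theta$ comes from nodewise regression [14, 19]. Its $j$th row is $\hat\Theta_j=v/\hat\tau_j^2$, where $v$ attains

$$\hat\tau_j^2=\min_{v:\,v_j=1}\Big\{v^T\hat\Sigma v+2\lambda_j\sum_{k\ne j}|v_k|\Big\}.\tag{3}$$

This is the construction of [9, Section A.1], with $v_k=-\hat\gamma_{j,k}$ in the notation used there. Any measurable choice of minimizers is allowed. We set $\hat\Theta_j=0$ if $\hat\tau_j=0$.

### 2.2. Limiting distribution under a misspecified baseline

The assumptions of [9], with their original numbers, are as follows. Constants do not depend on $n$.

*Condition 1:* $E(\epsilon_i\mid X_i,A_i)=0$ and $E(\epsilon_i^2\mid X_i,A_i)\le C$.

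*Condition 2:* (a) $\sup_x|\hat\mu_\pi(x)-\mu^*_\pi(x)|=o_p(1)$; (b) $E\{\mu_\pi(X_i)-\mu^*_\pi(X_i)\}^2\le C$.

*Condition 3:* $\|\tilde X_i\|_\infty\le C$.

*Condition 4:* The smallest eigenvalue of $\Sigma$ is bounded away from zero.

*Condition 5:* $s=o(\sqrt n/\log p)$, where we use the convention $s=\max(\|\beta_0\|_0,1)$.

*Condition 6:* The deterministic $q\times(p+1)$ matrix $\mathbf H$, with $q$ fixed, has bounded entries and boundedly many nonzero entries in each row.

*Condition 7:* $\Theta$ exists, and has bounded entries and boundedly many nonzero entries in each row.

Condition 4 follows from Condition 7 and will not be used. By Conditions 1, 2(b), 3 and 7, we can fix a constant $K\ge1$ such that

$$\|\tilde X_i\|_\infty\le K,\qquad E\xi_i^2\le K^2,\qquad \|\Theta_j\|_0\le K,\qquad\|\Theta_j\|_1\le K.$$

Randomization and Condition 1 show that $Z_i\xi_i$ has mean zero and covariance

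$$\mathbf V=E\big[(A_i-\pi)^2\operatorname{Var}(\epsilon_i\mid X_i,A_i)\tilde X_i\tilde X_i^T\big]+\pi(1-\pi)E\big[\{\mu_\pi(X_i)-\mu_\pi^*(X_i)\}^2\tilde X_i\tilde X_i^T\big].$$

Hence $U_i=\mathbf H\Theta Z_i\xi_i$ has mean zero and covariance $\mathbf G=\mathbf H\Theta\mathbf V\Theta^T\mathbf H^T$. Since $\|U_i\|_\infty\le C|\xi_i|$, the matrix $\mathbf G$ is bounded. It may depend on $n$, so convergence to $N(0,\mathbf G)$ is understood along every subsequence on which $\mathbf G$ converges.

The three provisos concern tuning, the baseline, and Lindeberg's condition.

*Condition T:* $\lambda$ and all $\lambda_j$ lie in $[c_0r,c_1r]$, where $c_0$ is sufficiently large and $c_1$ is any constant. The value $c_0=48K^5$ suffices.

*Condition B:* (a) $\|\mathbf Z^Td/n\|_\infty=o_p(r)$; (b) $\mathbf H\Theta\mathbf Z^Td/\sqrt n=o_p(1)$.

*Condition L:* $E\big[\|U_1\|_\infty^2\,1\{\|U_1\|_\infty>\eta\sqrt n\}\big]\to0$ for every $\eta>0$.

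The argument in [9] relies on all three. Large tuning constants are required by the results that it cites from [1, 2]. Condition B(a) is its display (15). Condition B(b) is its display (7) with $\Theta$ in place of $\hat\Theta$, a change that is immaterial by B(a) and (8) below. We verify Condition B in Section 2.3. Condition L is needed for its appeal to the central limit theorem. It is automatic when $\xi_1^2$ is uniformly integrable over $n$, in particular when the laws of $\epsilon_1$ and $\mu_\pi(X_1)-\mu^*_\pi(X_1)$ do not depend on $n$.

The first lemma supplies all the concentration that we need.

**Lemma 2.1.** *Let $p\ge2$, and let $W_1,\dots,W_n$ be independent centered vectors in $\mathbb R^m$ with $E\|W_i\|_\infty^2\le\sigma^2$. With probability at least $1-2m/p^3-1/\log p$,*

$$\Big\|\frac1n\sum_{i=1}^nW_i\Big\|_\infty\le6\sigma r.$$

The second is deterministic. Recall that $g\in\lambda\,\partial\|x\|_1$ means that $|g_k|\le\lambda$ and $g_kx_k=\lambda|x_k|$ for all $k$.

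**Lemma 2.2.** *Let $M$ be positive semidefinite. Let $Q$ be a matrix of the same size whose rows have $\ell_1$-norm at most $K$, and put $\rho=\|I-QM\|_\infty$. Suppose that $\lambda>0$ and that the vectors $u,x,\hat x$ satisfy*

$$u-M\hat x\in\lambda\,\partial\|\hat x\|_1,\qquad\|u-Mx\|_\infty\le\lambda/2,\qquad 8\rho\|x\|_0\le1.$$

*Then $\|\hat x-x\|_1\le12K\lambda\|x\|_0$.*

Applying Lemma 2.2 to (2) and to (3) gives the main result.

**Theorem 2.3.** *In the setting of Section 2.1, assume Conditions 1, 2(b), 3, 5–7, T and B(a).*

*(i) There is a constant $C$ such that, with probability tending to one,*

$$\big\|\hat b-\beta_0-\Theta\mathbf Z^T(\xi-d)/n\big\|_\infty\le C\,\frac{s\log p}{n}.$$

*(ii) If Conditions B(b) and L also hold, then*

$$\sqrt n\,\mathbf H(\hat b-\beta_0)\to_dN(0,\mathbf G).\tag{4}$$

*Given Condition B(b), Condition L is also necessary for (4).*

### 2.3. Examples of baseline estimators

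*Example 1: independent, cross-fitted and constant fits.* For these estimators Condition 2(a) is enough, with no rate of convergence. In cross-fitting, the sample is divided in advance into a fixed number of folds, and the baseline used on each fold is fitted on the others. Condition 2(a) is then required of each fit, with a common $\mu_\pi^*$.

**Corollary 2.4.** *Assume Conditions 1–7, T and L. Suppose that $\hat\mu_\pi$ is deterministic, fitted on independent data, or cross-fitted. Alternatively, suppose that $\hat\mu_\pi$ and $\mu^*_\pi$ are constant functions, in which case $\hat\mu_\pi$ may use the whole sample. Then Condition B holds, and so does (4).*

This covers the constant baseline of [9, Corollary 2.5]. For a bounded constant, Condition 2(b) follows from $EY_i^2\le C$, because $\mu_\pi(X_i)=E(Y_i\mid X_i)$.

*Example 2: the joint Lasso.* As in [9, Corollary 2.6], take $\hat\mu_\pi(X_i)=\hat\gamma^T\tilde X_i$, where

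$$(\hat\gamma,\hat\beta)\in\operatorname*{argmin}_{\gamma,\beta}\left\{\|Y-\tilde{\mathbf X}\gamma-\mathbf Z\beta\|_2^2/n+2\lambda(\|\gamma\|_1+\|\beta\|_1)\right\}\tag{5}$$

and $\tilde{\mathbf X}$ has rows $\tilde X_i^T$. Let $\gamma^*$ minimize $E\{\mu_\pi(X_i)-\gamma^T\tilde X_i\}^2$, and put $\mu_\pi^*(X_i)=\gamma^{*T}\tilde X_i$.

**Corollary 2.5.** *Assume Conditions 1, 2(b), 3, 5–7, T and L, and suppose that $s_\gamma=\|\gamma^*\|_0=o(\sqrt n/\log p)$. Then the fit (5) satisfies Condition B, and (4) holds.*

### 2.4. The provisos cannot be deleted

**Proposition 2.6.** *For each of Conditions B, L and T, there is an example in which the other two hold, Conditions 1–7 hold, $\lambda\asymp\lambda_j\asymp r$, and (4) fails. In the example for Condition B, $\sup_x|\hat\mu_\pi(x)-\mu^*_\pi(x)|\le n^{-1/2}$.*

The gap concerning the baseline is in [9, Section A.4]. There $\sup|\hat\mu_\pi-\mu^*_\pi|$ is taken outside a sum whose terms have both signs. A fit that depends on the treatment assignments can destroy the cancellation in that sum.

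## 3. Discussion

The proof is short because it makes full use of Condition 7. Once the rows of $\Theta$ have bounded $\ell_1$-norm, the deviation of $\hat\Sigma$ from $\Sigma$ matters only through the single number $\|I-\Theta\hat\Sigma\|_\infty$. The results in [2, 19, 20] allow denser precision matrices or unbounded designs, and we do not claim to replace them in that generality.

Condition B is a restriction on baselines fitted to the analysis sample. Under the assumptions of Section 2.3, the two estimators proposed in [9] satisfy it, and any other uniformly convergent estimator does so after cross-fitting. We have not tried to optimize the constant in Condition T.

## Appendix A: Proofs

Sections A.1–A.3 contain the whole proof of Theorem 2.3.

### A.1. Proof of Lemma 2.1

By scaling, take $\sigma=1$. For every real $x$ we have $e^{\min(x,1)}\le1+x+x^2$. Hence, for each coordinate $k$ and each sign,

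$$E\exp\Big\{\sum_i\min(\pm rW_{ik},1)\Big\}\le(1+r^2)^n\le p.$$

By Markov's inequality, all $2m$ truncated sums are at most $4\log p$, except with probability $2m/p^3$.

Truncation lowers each sum by at most $R=\sum_i(r\|W_i\|_\infty-1)_+$. Since $(x-1)_+\le\min(x,x^2)$ for $x\ge0$, both the mean and the variance of $R$ are at most $nr^2=\log p$. By Chebyshev's inequality, $R\le2\log p$ except with probability $1/\log p$. Outside the two exceptional events, $r\|\sum_iW_i\|_\infty\le6\log p=6nr^2$. ∎

### A.2. Proof of Lemma 2.2

Let $\delta=\hat x-x$, and let $J$ be the support of $x$. From $M\delta=(u-Mx)-(u-M\hat x)$ we get $\|M\delta\|_\infty\le3\lambda/2$. For $k\notin J$ we have $\delta_k=\hat x_k$, so $\delta_k(M\delta)_k\le-\lambda|\delta_k|/2$. Therefore

$$0\le\delta^TM\delta\le\tfrac32\lambda\|\delta_J\|_1-\tfrac12\lambda\|\delta_{J^c}\|_1,$$

which gives $\|\delta\|_1\le4|J|\,\|\delta\|_\infty$. The identity $\delta=QM\delta+(I-QM)\delta$ now yields

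$$\|\delta\|_1\le4|J|\big(\tfrac32K\lambda+\rho\|\delta\|_1\big)\le6K\lambda|J|+\tfrac12\|\delta\|_1.\qquad∎$$

### A.3. Proof of Theorem 2.3

Put $\rho=\|I-\Theta\hat\Sigma\|_\infty$ and $w=\mathbf Z^T(\xi-d)/n$. Apply Lemma 2.1 to the $(p+1)^2$ entries of $\Theta Z_iZ_i^T-I$ with $\sigma=2K^3$, and to $Z_i\xi_i$ with $\sigma=K^2$. Together with Condition B(a), this shows that

$$\rho\le12K^3r,\qquad\|w\|_\infty\le7K^2r\tag{6}$$

with probability tending to one. We work on this event and take $n$ large. Since $sr\to0$, we then have $8\rho\max(s,K)\le1$ and $\lambda_j\le1$. All $O(\cdot)$ bounds below are deterministic and uniform in $j$.

*The Lasso.* Let $g=\mathbf Z^T(y-\mathbf Z\hat\beta)/n=w-\hat\Sigma(\hat\beta-\beta_0)$. Optimality in (2) means that $g\in\lambda\,\partial\|\hat\beta\|_1$, and (6) gives $\|w\|_\infty\le\lambda/2$. Lemma 2.2, with $M=\hat\Sigma$, $Q=\Theta$, $u=\mathbf Z^Ty/n$ and $x=\beta_0$, gives

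$$\|\hat\beta-\beta_0\|_1=O(sr).\tag{7}$$

*The nodewise estimator.* Let $v$ attain (3), and set $t=(\hat\Sigma v)_j+\lambda_j$. Then

$$te_j-\hat\Sigma v\in\lambda_j\,\partial\|v\|_1.$$

For the coordinates $k\ne j$ this is the optimality condition in (3). For coordinate $j$ it follows from $v_j=1$ and the choice of $t$. Taking the inner product with $v$ gives

$$t=v^T\hat\Sigma v+\lambda_j\|v\|_1=\hat\tau_j^2+\lambda_j(2-\|v\|_1).$$

Since $e_j$ is feasible in (3), we have $\hat\tau_j^2\le K^2$, and so $0<t\le2K^2$. Hence

$$\|te_j-\hat\Sigma(t\Theta_j)\|_\infty\le t\rho\le24K^5r\le\lambda_j/2.$$

Lemma 2.2, with the same $M$ and $Q$ but with $u=te_j$ and $x=t\Theta_j$, gives $\|v-t\Theta_j\|_1=O(r)$.

It follows that $\|v\|_1=O(1)$, so $t=\hat\tau_j^2+O(r)$ and $\|v-\hat\tau_j^2\Theta_j\|_1=O(r)$. Coordinate $j$ of the last bound reads $\hat\tau_j^2\Theta_{jj}=1+O(r)$, so $\hat\tau_j^2\ge1/(2K)$. Dividing by $\hat\tau_j^2$, we obtain

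$$\max_j\|\hat\Theta_j-\Theta_j\|_1=O(r).\tag{8}$$

*The expansion.* Since $\hat b=\hat\beta+\hat\Theta g$ and $w=g+\hat\Sigma(\hat\beta-\beta_0)$,

$$\hat b-\beta_0-\Theta w=(I-\Theta\hat\Sigma)(\hat\beta-\beta_0)+(\hat\Theta-\Theta)g.$$

By (6)–(8) and $\|g\|_\infty\le\lambda$, the right side has sup-norm $O(sr^2)$. This proves (i).

*The limit.* By (i) and Conditions 5, 6 and B(b),

$$\sqrt n\,\mathbf H(\hat b-\beta_0)=n^{-1/2}\sum_{i=1}^nU_i+o_p(1).$$

We use the Lindeberg–Feller theorem in the following form. For a triangular array of centered vectors in $\mathbb R^q$, independent and identically distributed within rows, whose covariances converge to $\mathbf G_0$, the normalized sums converge to $N(0,\mathbf G_0)$ if and only if Condition L holds. The scalar case is [10, Theorem 5.12]. Sufficiency for vectors follows by the Cramér–Wold device, and necessity follows coordinate by coordinate; directions of limiting variance zero are trivial.

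Apply this along the subsequences on which $\mathbf G$ converges. Every subsequence contains one of these, so (ii) follows. ∎

### A.4. Proof of Corollary 2.4

Let $F$ be a fold, or the whole sample if the fit is deterministic or independent. Condition on all covariates and on the data used to fit the baseline for $F$. Then $D=\max_{i\in F}|d_i|$ is fixed, and the vectors $Z_id_i$, $i\in F$, are independent, centered and bounded by $KD$ in sup-norm.

Lemma 2.1, with $W_i=0$ outside $F$, gives $\|n^{-1}\sum_{i\in F}Z_id_i\|_\infty\le6KDr$ with probability tending to one. Each coordinate of $n^{-1/2}\sum_{i\in F}\mathbf H\Theta Z_id_i$ has conditional mean zero and conditional variance at most $CD^2$. Since $D=o_p(1)$ by Condition 2(a), Chebyshev's inequality and summation over the folds give Condition B.

For a constant fit, $\mathbf Z^Td=d_1\sum_iZ_i$ with $d_1=o_p(1)$. Apply the same two bounds to $\sum_iZ_i$ and multiply by $|d_1|$. In all cases Theorem 2.3 gives (4). ∎

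### A.5. Proof of Corollary 2.5

Let $F_i=(\tilde X_i^T,Z_i^T)^T$ and $x=(\gamma^{*T},\beta_0^T)^T$, so that $Y_i=F_i^Tx+\xi_i$. The normal equations for $\gamma^*$ and Condition 1 give $E(\tilde X_i\xi_i)=0$, and hence $E(F_i\xi_i)=0$. Randomization gives $E(Z_i\tilde X_i^T)=0$. Thus $E(F_iF_i^T)$ has inverse $Q=\operatorname{diag}\{\pi(1-\pi)\Theta,\Theta\}$, whose rows have $\ell_1$-norm at most $K$.

Put $M=n^{-1}\sum_iF_iF_i^T$ and $u=n^{-1}\sum_iF_iY_i$. By Lemma 2.1, with probability tending to one,

$$\|I-QM\|_\infty\le12K^3r,\qquad\|u-Mx\|_\infty\le6K^2r,\qquad\|\mathbf Z^T\tilde{\mathbf X}/n\|_\infty\le6K^2r.$$

On this event, for large $n$, Lemma 2.2 applied to (5) gives $\|\hat\gamma-\gamma^*\|_1=O\{(s+s_\gamma)r\}$. Since $d=\tilde{\mathbf X}(\hat\gamma-\gamma^*)$,

$$\|\mathbf Z^Td/n\|_\infty=O\{(s+s_\gamma)r^2\}=o(n^{-1/2}).$$

This implies both parts of Condition B. A joint minimizer of (5) also minimizes over $\beta$ with $\hat\gamma$ held fixed, so $\hat\beta$ solves (2), and Theorem 2.3 applies. ∎

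### A.6. Proof of Proposition 2.6

In all three examples, $p=n^3$, $\pi=1/2$, $\mu=\mu_\pi^*=0$ and $\beta_0=0$. The covariates are independent uniform signs. The errors are independent of covariates and treatments, with mean zero and variance one. Then $\mathbf S=2\mathbf Z$ is a matrix of independent uniform signs, $\Theta=4I$, and $\mathbf G=4$ for every $\mathbf H=e_j^T$.

Unless stated otherwise, the errors are uniform signs, $\hat\mu_\pi=0$, $\mathbf H=e_1^T$, and the tuning satisfies Condition T. Conditions 1–7 hold in each example.

*Without Condition B.* Let $\hat\mu_\pi(x)=n^{-1/2}(A_i-1/2)$ if $i$ is the first index with $X_i=x$, and let $\hat\mu_\pi(x)=0$ if there is no such index. With probability at least $1-n^22^{-p}$ the $X_i$ are distinct, and then $d=n^{-1/2}\mathbf Ze_1$. On this event,

$$\|\mathbf Z^Td/n\|_\infty\le n^{-1/2}/4,\qquad e_1^T\Theta\mathbf Z^Td/\sqrt n=1.$$

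Thus Condition B(a) holds. Theorem 2.3(i) and the central limit theorem give $\sqrt n\,\hat b_1\to_dN(-1,4)$, so (4) fails.

*Without Condition L.* Let $\epsilon_i$ equal each of $\pm n$ with probability $1/(2n^2)$, and zero otherwise. With probability at least $1-1/n$ we have $Y=0$, and hence $\hat b=0$. So (4) fails.

*Without Condition T.* Take $\lambda=r/32$, and leave the $\lambda_j$ unchanged. Write $N=p+1$, and define

$$a_k=\prod_{i=1}^n(1+r\epsilon_iS_{ik}/2),\qquad\beta_k=\frac{4a_k}{Nr},\qquad k=1,\dots,N.$$

For large $n$ we have $a_k\ge0$. Given $\epsilon$, the columns of $\mathbf S$ are independent, and

$$E(a_k\mid\epsilon)=1,\qquad E(a_kS_{ik}\mid\epsilon)=r\epsilon_i/2,\qquad E(a_k^2\mid\epsilon)=(1+r^2/4)^n\le p^{1/4}.$$

Hence $E\|\beta\|_1=4/r$. Also, $(\mathbf Z\beta)_i$ has conditional mean $\epsilon_i$ and conditional variance at most $4p^{1/4}/(Nr^2)=o(1)$. Let $\hat\epsilon=\epsilon-\mathbf Z\hat\beta$. Comparing the Lasso objective at $\hat\beta$ and at $\beta$ gives

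$$E\big(\|\hat\epsilon\|_2^2/n+2\lambda\|\hat\beta\|_1\big)\le\tfrac14+o(1).\tag{9}$$

Let $\Omega$ be the event that $\max_{j\ne k}|\hat\Sigma_{jk}|<\min_j\lambda_j$ and that the Frobenius norm of $\mathbf S\mathbf S^T/N-I$ is at most one. The square of this norm has mean at most $n^2/N$. Together with Lemma 2.1, this shows that $P(\Omega)\to1$.

On $\Omega$ the unique minimizer in (3) is $e_j$. Thus $\hat\Theta=4I$ and $\hat b=\hat\beta+2\mathbf S^T\hat\epsilon/n$. Moreover $\|\mathbf S^T\hat\epsilon\|_2^2\le2N\|\hat\epsilon\|_2^2$ on $\Omega$. The Cauchy–Schwarz inequality and (9) give

$$\frac1N\sum_jE\big(\sqrt n\,|\hat b_j|\,1_\Omega\big)\le\frac{\sqrt n}{N}E\|\hat\beta\|_1+\big(8E\|\hat\epsilon\|_2^2/n\big)^{1/2}\le\sqrt2+o(1).$$

Choose a deterministic index $j=j_n$ whose term is at most this average, and take $\mathbf H=e_j^T$. If (4) held, Fatou's lemma would make the lower limit of that term at least $E|N(0,4)|=1.59\ldots>\sqrt2$, a contradiction. ∎
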